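# Optimal learning rates and the Chinchilla law in SGD learning of shallow neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the smallest loss that online SGD attains over learning-rate schedules when a two-layer network of width $m$ learns $f_*(x)=\sum_{p\le P}a_p\sigma(v_p^*\cdot x)$ from Gaussian inputs in $\mathbb R^d$. The directions are orthonormal, $\sigma$ is an even polynomial with information exponent $k>2$, and $a_p\asymp p^{-\beta}$ with $\beta>1/2$. The label noise has variance $\nu^2\ge0$, and $m$ is a small power of $d$. After $n$ samples the optimal loss has order
$$m^{1-2\beta}+\bar n^{\,1-2\beta}+(\nu^2/\bar n)^{1-\frac1{2\beta}},\qquad \bar n=n(\log d)^{k-2}/d^{k-1}.$$
The lower bound holds for every deterministic schedule with steps up to $d^{-k/2+\epsilon}$, and one explicit schedule attains it at all times. For clean labels the width and data exponents coincide. Compute-optimal training then follows the Chinchilla rule $m\propto n$ for every $\beta$. For $\beta>1$, the optimal exponent requires learning-rate warm-up.

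## 1 Introduction

The main practical use of neural scaling laws [K+20] is to divide a compute budget between model size and data. Hoffmann et al. [H+22] found that the two should grow in equal proportion. This *Chinchilla rule* has been derived in some regimes of random feature models [MRS22, PPXP24], where the representation is fixed.

For networks that learn their features, a leading hypothesis is that the power law is a sum of many abrupt transitions [MLGT23]. Ren, Nichani, Wu and Lee [RNWL25] proved this for online SGD on the noiseless target
$$f_*(x)=\sum_{p=1}^P a_p\,\sigma(v_p^*\cdot x),\qquad x\sim\mathcal N(0,I_d),\qquad a_p\asymp p^{-\beta}.\tag{1}$$
Their law has width exponent $2\beta-1$ and data exponent $(2\beta-1)/2\beta$, with a $\mathrm{poly}(P)$ factor in the sample size. Holding the step size fixed, they also obtain the allocation $m\sim\text{compute}^{1/(1+\beta)}$.

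These results concern step sizes so small that SGD follows gradient flow. Empirical laws are measured after tuning. We therefore ask for the scaling law of (1) under the *best* schedule, which raises three difficulties.

- **Noise at leading order.** At the best step size, SGD noise moves the student–teacher overlaps as much as the signal does. The noise level also changes as features are learned.
- **No order fixed at initialization.** The analyses of [BGP24, RNWL25] read off which neuron learns which feature from gaps between the initial overlaps. Noise of this size erases those gaps.
- **A lower bound over schedules.** The general lower bound for SGD in [BS26] gives the right power of $d$, but it weakens polynomially with the widths. It therefore does not determine a scaling exponent.

### 1.1 Our Contributions

We keep the architecture and the single-phase algorithm of [RNWL25], and we let the step size vary with time.

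**Theorem (informal).** *With the best schedule, reaching a loss of order $\sum_{q>p}a_q^2$ takes width $m\asymp p$ and*
$$n\asymp\frac{d^{k-1}}{(\log d)^{k-2}}\,\big(p+\nu^2p^{2\beta}\big)$$
*samples. Both are necessary and sufficient.*

For clean labels the cost is linear in the number of features, however fast their weights decay. This multiplies the data exponent of [RNWL25] by $2\beta$. It also removes the $\mathrm{poly}(P)$ factor and the logarithmic overparameterization. Their exponent turns out to be the optimal one for *noisy* labels.

**Corollary (informal).** *For clean labels and every $\beta>1/2$, the compute-optimal width and sample size both grow as the square root of compute. With label noise, this remains true until the reducible loss falls to $\nu^2$.*

The proof has three ingredients.

- *Noise breaks ties.* A run with few samples must be noisy. A small-ball estimate then shows that two overlaps never become large together, so no initial gaps are needed.
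- *A crossing inequality.* Learning a feature forces an inequality between the accumulated signal and the accumulated noise. This yields all our lower bounds.
- *Noise supplies candidates.* Under the optimal schedule, the noise keeps lifting some unused neuron over the barrier of nearly every feature that is due.

**Organization.** Section 2 states the results and Section 3 explains them informally. Appendix A discusses related work, and Appendices B–D contain the proofs.

## 2 Problem Setting and Main Results

### 2.1 Setting and Algorithm

**Architecture.** In (1), the $v_p^*$ are orthonormal, $P\le d$, $a_1\ge a_2\ge\cdots$ and $\sum_pa_p^2=1$. We assume $a_p\asymp p^{-\beta}$ with $\beta>1/2$. The label $y$ is $f_*(x)$ plus independent $\mathcal N(0,\nu^2)$ noise, where $\nu\in[0,1]$ may depend on $d$. The student is
$$f(x)=\sum_{j=1}^m\|v_j\|^2\,\sigma\big(v_j\cdot x/\|v_j\|\big).$$

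**Assumption 2.1 (Link function).** $\sigma=\sum_{i\ge k}\hat\sigma_i\phi_i$ is an even polynomial, where $\phi_i$ are the normalized Hermite polynomials, $k\ge4$, $\hat\sigma_k\ne0$ and $\sum_i\hat\sigma_i^2=1$.

**Algorithm.** The $v_j(0)$ are independent and uniform on the sphere of radius $\sigma_0$. Step $t$ uses a fresh sample:
$$v_j(t+1)=v_j(t)-\eta_t\nabla_{v_j}\tfrac12\big(y_t-f(x_t)\big)^2 .$$
We write $\mathcal L(t)=\mathbb E_x(f_*(x)-f(x))^2$ for the reducible loss after $t$ steps.

**Assumption 2.2 (Regime).** For a small constant $\epsilon=\epsilon(\sigma)>0$,
$$m^{2\beta}\le d^\epsilon,\qquad 2m\le P,\qquad e^{-d^\epsilon}\le\sigma_0\le d^{-1/2}.$$

A schedule is *admissible* if it is deterministic and $0\le\eta_t\le d^{-k/2+\epsilon}$. It may depend on all problem parameters, and it need not be monotone or regular. The cap lies polynomially above the scale $d^{-k/2}$ used in [BGJ21, RNWL25].

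### 2.2 Complexity of SGD Learning

Put $\bar n=n(\log d)^{k-2}/d^{k-1}$, and define $\bar t$ in the same way. Let
$$\Psi(p)=p+\nu^2p^{2\beta},\qquad \mathcal L_*(m,n)=\min\Big\{1,\ m^{1-2\beta}+\bar n^{\,1-2\beta}+(\nu^2/\bar n)^{1-\frac1{2\beta}}\Big\}.$$
Since $\Psi^{-1}(s)\asymp\min\{s,(s/\nu^2)^{1/2\beta}\}$, we have
$$\mathcal L_*(m,n)\asymp\big(1\vee(m\wedge\Psi^{-1}(\bar n))\big)^{1-2\beta}.\tag{2}$$

**Theorem 2.3 (Main theorem).** *Under Assumptions 2.1 and 2.2, each statement below holds with probability $1-o_d(1)$, simultaneously for all $n\le d^{k-1+\epsilon}$.*

*(a) **(Lower bound.)** For any admissible schedule, $\mathcal L(n)\gtrsim\mathcal L_*(m,n)$.*

*(b) **(Optimal schedule.)** Suppose $m\ge d^{\epsilon'}$ for a fixed $\epsilon'>0$, and let $\theta>0$ be a small enough constant. The admissible schedule*
$$\eta_t=\theta\,\frac{(\log d)^{k/2-1}}{d^{k/2}}\cdot\frac{p_t^{\beta}}{\Psi(p_t)},\qquad p_t=1\vee\big(m\wedge\Psi^{-1}(\theta^2\bar t)\big),\tag{3}$$
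*gives $\mathcal L(n)\lesssim\mathcal L_*(m,n)$.*

*(c) **(Without warm-up.)** For any non-increasing admissible schedule, $\mathcal L(n)\gtrsim\min\{1,\bar n^{(1-2\beta)/\beta}\}$.*

*The implied constants depend only on $\sigma$, $\beta$ and the constants in $a_p\asymp p^{-\beta}$. In (b) they also depend on $\epsilon'$ and $\theta$.*

We note three consequences.

- Parts (a) and (b) match in $m$, $n$, $d$ and $\nu$, including the logarithm. The schedule (3) does not depend on the training horizon. In particular, it gives an anytime scaling law, as asked for in the conclusion of [RNWL25].
- While $1<p_t<m$, the schedule behaves as $t^{\beta-1}$ until the loss reaches $\nu^2$, and as $t^{-1/2}$ afterwards. For $\beta=2$ this is linear warm-up followed by inverse square root decay, the shape used in [V+17].
- For $\nu=0$ and $\beta>1$, part (c) shows that constant and decaying schedules have a strictly worse *exponent* than (3).

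### 2.3 Neural Scaling Laws: the Compute-optimal Frontier

A step costs $\Theta(md)$ operations, so at fixed $d$ we measure compute by $\mathcal C=m\bar n$.

**Corollary 2.4 (Chinchilla law).** *Let $P\ge 2d^\epsilon$ and $\mathcal C=d^{c}$ for a fixed $c\in(0,\epsilon/2\beta]$. Optimize over the widths allowed by Assumption 2.2 and over admissible schedules, subject to $m\bar n\le\mathcal C$. The best loss attainable with high probability has order $m_\star^{1-2\beta}$, where*
$$m_\star=\min\big\{\mathcal C^{1/2},\ (\mathcal C/\nu^2)^{1/(1+2\beta)}\big\}.$$
*Attaining this order requires $m\asymp m_\star$ and $\bar n\asymp\Psi(m_\star)$. In particular, for $\nu=0$,*
$$m\asymp\bar n\asymp\mathcal C^{1/2},\qquad \mathcal L\asymp\mathcal C^{\frac12-\beta}.$$

The fixed-step frontier of [RNWL25] is $\mathcal C^{(1-2\beta)/(1+\beta)}$. For $\beta>1$, tuned SGD does better. For $\beta<1$, no admissible schedule reaches that frontier, because the step size must shrink as more features are learned.

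## 3 Overview of Proof Ideas

This section is heuristic, and the proofs do not rely on it.

### 3.1 The Idealized Learning Dynamics

Let $z$ be $\sqrt d$ times the overlap of an unused neuron with an unlearned feature of weight $a$. Write $\eta=\gamma d^{-k/2}$, $s=t/d^{k-1}$ and $\Gamma=\nu^2+\mathcal L$. Up to constants,
$$dz=\big(a\gamma z^{k-1}-\Gamma\gamma^2z\big)\,ds+\gamma\sqrt\Gamma\,dB .$$
The drift is largest at $\gamma\asymp az^{k-2}/\Gamma$, where $z$ doubles in time $\Gamma/(a^2z^{2k-4})$. The best of the $m$ neurons has $z\asymp\sqrt{\log d}$.

When feature $p$ is due, the earlier features have left the residual, so $\Gamma\asymp\nu^2+p^{1-2\beta}$. Hence $\Gamma/a_p^2\asymp\Psi(p)$. With clean labels, later features are weaker, but they are learned against proportionally weaker noise. Only the number of competing features remains in the cost.

### 3.2 Online Stochastic Gradient Descent

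Once an overlap escapes, its neuron aligns, grows and cancels the feature. This is the deflation mechanism of [GRWZ21, RNWL25]. It can fail if two overlaps escape together.

To exclude this, consider a window of steps. By Cauchy–Schwarz, $\sum\eta_t^2\ge(\sum\eta_t)^2/n$, so progress always comes with noise. That noise spreads out the difference of any two escape times, whatever the schedule.

### 3.3 Optimizing over Schedules

The same Cauchy–Schwarz bound, applied while $z$ doubles from a level of order $\sqrt{\log d}$, gives the lower bounds.

For the upper bound, a feature can survive its epoch only if *all* unused neurons keep a small overlap with it. Their noises are almost uncorrelated, so this is exponentially unlikely. The bound is strong enough for a union bound over the possible sets of unused neurons.

## 4 Conclusion

In the additive model, tuning the learning rate changes the scaling exponent and yields the Chinchilla allocation for every power law. Our lower bound does not cover steps above $d^{-k/2+\epsilon}$, data-dependent schedules or other optimizers. The width is a small power of $d$, as in [RNWL25]. Unlike that work, we require a polynomial link function.

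## A Additional Related Works

**Theory of scaling laws.** Optimal schedules for linear and random feature models are studied in [BM26, L+26]. For quadratic networks, [BEVW25] obtains laws in terms of $\eta t$.

The exponent $1-1/2\beta$ is Bayes-optimal at fixed label noise for links with a second Hermite component [DKLM26]. Using a heuristic cavity argument, [NB26] finds the same exponent for higher information exponents. That work identifies $a_p^2/(\text{noise}+\text{error})$ as the relevant signal-to-noise ratio. We show that this ratio also governs tuned SGD.

**Learning shallow networks.** The scale $d^{k-1}$ is due to [BGJ21], and the diffusion near the equator to [BGJ22]. For comparable weights, [OSSW24] obtains $\tilde O(Pd^{k-1})$ samples with layer-wise training. For equal weights and $P\asymp d$, [ZBG26] non-rigorously predicts a specialization time with the same logarithmic factor as ours.

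Our stopping-time induction follows the pattern of [RNWL25]. Lemma C.7 is a barrier estimate of the kind used for controlled martingales in [GPZ14, AZ16].

## B Structure of the Gradient and the Noise

### B.1 Notation and the Induction Hypothesis

By rotational invariance take $v_q^*=e_q$, and set $a_q=0$ for $q>P$. Let
$$\lambda=\log d,\quad N=d^\epsilon,\quad n_0=\lfloor Nd^{k-1}\rfloor,\quad \ell=d^{1/(100k)},\quad\omega=\ell/\sqrt d .$$
We write $O_*(X)$ for a quantity bounded by $N^CX$, where $C$ depends only on $k$. Finitely many such exponents occur, and $\epsilon$ is chosen last. Thus $O_*(1)$ is smaller than each fixed power of $\ell$ with which we compare it. Throughout, $d$ is large.

Put $u_j=v_j/\|v_j\|$, $r_j=\|v_j\|^2$ and $z_{jq}=\sqrt d\,u_{jq}$. Let $K(s)=\sum_i\hat\sigma_i^2s^i$, so that $\mathbb E\,\sigma(u\cdot x)\sigma(w\cdot x)=K(u\cdot w)$ for unit vectors. Set $\kappa=K'(1)=\mathbb E\sigma'^2$ and $\kappa_0=k\hat\sigma_k^2$. Define
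$$\Gamma_t=\nu^2+\mathcal L(t),\qquad h_t=\eta_td^{1-k/2},\qquad b_t=\kappa\Gamma_t\,d\eta_t^2=\kappa\Gamma_t\,d^{k-1}h_t^2 .$$
The sums of $\eta_i$, $h_i$ and $b_i$ over $s\le i<t$ are denoted $\tau(s,t)$, $h(s,t)$ and $b(s,t)$. Admissibility gives
$$\eta_t\le Nd^{-2},\qquad\tau(0,n_0)\le N^2d^{k/2-1},\qquad\textstyle\sum_{t<n_0}\eta_t^2\le N^3/d.$$
A superscript $+$ denotes the value after one step. Expectations within a step are conditional on the past.

**Matching.** Suppose neither neuron $j$ nor feature $q$ has been matched. They become *matched* at time $t$ if $|z_{jq}(t)|\ge\ell/2$. We then write $\pi(j)=q$, and $U_j$ denotes $u_{jq}$ multiplied by its sign at that time. Let $D_t$ be the sum of $a_q^2$ over features not matched by time $t$.

A pair $(j,q)$ is *free* during step $t$ if neither member is matched by time $t$. A *tie* occurs at time $t$ if two distinct pairs that were free during step $t-1$ both have $|z(t)|\ge\sqrt\ell$.

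A neuron is *light* until it is matched and $U_j$ reaches $d^{-1/4}$. It is then *bursting* until $\tau$ has advanced by $\tau_0=\ell d^{(k-2)/4}$, and *settled* afterwards.

**Induction Hypothesis B.1.**

- (a) $|u_{jq}|\le\omega$ unless $q=\pi(j)$, and $|u_j\cdot u_l|\le\omega$ for $j\ne l$.
- (b) $r_j\le\omega^2$ if $j$ is light, and $r_j\le2a_{\pi(j)}$ otherwise.
- (c) There is no tie.

Let $T$ be the first time this fails, or $n_0$ if that is earlier. Until the end of Appendix C, all steps considered are steps $t<T$.

Expanding the loss in terms of $K$ and using $\|a\|_1\le\sqrt d$, we obtain
$$\mathcal L(t)=D_t+\sum_{j\text{ matched}}\big(a_{\pi(j)}^2-2a_{\pi(j)}r_jK(U_j)+r_j^2\big)+O_*(1/d).\tag{4}$$
Each summand lies in $[0,5a_{\pi(j)}^2+\omega^4]$. Also $D_t\ge\sum_{q>m}a_q^2\gtrsim m^{1-2\beta}$. Hence
$$D_t/2\le\mathcal L(t)\le6,\qquad \Gamma_t\gtrsim1/N,\qquad b_t=O_*(h_t).$$

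### B.2 Concentration

We use two standard results.

- *Hypercontractivity* [Jan97, Ch. 5]. A polynomial $F$ of degree $D$ in Gaussian variables satisfies $\|F\|_s\le(s-1)^{D/2}\|F\|_2$ for $s\ge2$.
- *Freedman's inequality* [Fre75]. A martingale started at $0$ with increments bounded by $B$ reaches $a$, while its predictable variation is at most $V$, with probability at most $\exp(-a^2/(2V+2Ba))$.

The proof involves $d^{O(k)}$ polynomials $F$ of bounded degree in the current sample, with coefficients determined by the past. It also involves $d^{O(k)}$ martingale difference sequences $\xi_i$ made of such polynomials. Let $\mathcal G$ be the event on which the following hold.

- At time $0$, all $|z_{jq}|$ and all $\sqrt d\,|u_j\cdot u_l|$ with $j\neq l$ are $O(\sqrt\lambda)$.
- Each such $F$ satisfies $|F|\le\lambda^{C}\|F\|_2$.
- Each such sequence satisfies, on every interval before $T$,
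$$\Big|\sum\xi_i\Big|\le C\Big(\lambda\sum\mathbb E\xi_i^2\Big)^{1/2}+\lambda^{C}\max_i\|\xi_i\|_2+d^{-k}.\tag{5}$$

Here the constants depend on $\sigma$, and $\mathbb P(\mathcal G)=1-o(1)$. The first item is concentration on the sphere. By hypercontractivity, the second fails with probability at most $e^{-\lambda^2}$ for each $F$. For the third, truncate at that level and recenter, which changes means by at most $e^{-\lambda^2/2}\|\xi_i\|_2$. Then apply Freedman's inequality, with a union bound over starting times and over dyadic values of the total and maximal variance.

Pathwise estimates below are made on $\mathcal G$. We write $Z$ for any sequence such that, for all $s\le t\le T$,
$$\sum_{s\le i<t}Z_i=O_*\Big(\min\big\{d^{-1/2},\ d^{-1}(1+\tau(s,t))\big\}\Big).$$
Examples are $O_*(\eta^2)$, $O_*(\eta d^{(1-k)/2})$, and $\eta(F-\mathbb EF)$ with $\|F\|_2=O_*(1)$.

### B.3 Population and Per-sample Gradients

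Let $\rho=y-f(x)$, so that $\mathbb E\rho^2=\Gamma$. Define
$$\alpha_j=2\rho\,\sigma(u_j\cdot x),\qquad g_j=\rho\,\sigma'(u_j\cdot x)(I-u_ju_j^\top)x.$$
For matched $j$ put $A_j=a_{\pi(j)}K(U_j)$ and $\Lambda_j=a_{\pi(j)}K'(U_j)U_j$. For unmatched $j$ both are $0$. Let $\chi_j=\eta\Lambda_j+\frac12\eta^2\|g_j\|^2\in[0,\frac12]$.

**Lemma B.2 (Updates).** *For $q\ne\pi(j)$,*
$$u_{jq}^+=(1-\chi_j)u_{jq}+\eta F_{jq}+Z,\qquad F_{jq}=a_qK'(u_{jq})-r_lK'(u_j\cdot u_l)u_{lq}.\tag{6}$$
*Here $l$ is the neuron matched to $q$, and the last term is absent if there is none. In (6), $Z=\eta(g_{jq}-\mathbb Eg_{jq})+O_*(\eta^2+\eta\sqrt d\,\omega^{k+1})$. Moreover,*
$$U_j^+=U_j+\eta a_{\pi(j)}K'(U_j)(1-U_j^2)+O_*(\eta d^{1-k/2})\,U_j+Z,\tag{7}$$
$$\log r_j^+=\log r_j+4\eta(A_j-r_j)+O_*(\eta d^{1-k/2})+Z.\tag{8}$$

*Proof.* The update is $v_j^+=\|v_j\|((1+\eta\alpha_j)u_j+\eta g_j)$, with $g_j\perp u_j$. We have $\alpha_j=O_*(1)$, $g_{jq}=O_*(1)$ and $\eta d\le1$. Therefore $\log(r_j^+/r_j)=2\eta\alpha_j+O_*(\eta^2d)$ and
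$$u_j^+=\big(1-\tfrac12\eta^2\|g_j\|^2+O_*(\eta^2)\big)u_j+\big(\eta+O_*(\eta^2)\big)g_j.\tag{9}$$
By Hypothesis B.1, $\mathbb E\alpha_j=2(A_j-r_j)+O_*(\sqrt d\,\omega^k)$ and
$$\mathbb Eg_j=\sum_qa_qK'(u_{jq})e_q-\sum_{i\ne j}r_iK'(u_j\cdot u_i)u_i-\big(\Lambda_j+O_*(\sqrt d\,\omega^k)\big)u_j.\tag{10}$$
In coordinate $q$, the neurons $i$ not matched to $q$ contribute $O_*(\omega^k)$. The claims follow, since $\sqrt d\,\omega^k\le d^{1-k/2}$ and $\eta d=O_*(d^{1-k/2})$. ∎

**Lemma B.3 (Noise covariance).** *Let $j$ be light, $l\neq j$, and let $Q$ be an orthogonal projection. Then*
$$\mathbb E\|g_j\|^2=\kappa d\,\Gamma+O_*(\sqrt d),\qquad\mathbb E\langle Qg_j,Qg_l\rangle=O_*(\sqrt d).$$
*For distinct free pairs $(j,q)$ and $(j',q')$, we have $\mathbb Eg_{jq}^2\asymp\Gamma$ and $\mathbb Eg_{jq}g_{j'q'}=O_*(\omega)$. The constants in $\asymp$ depend only on $\sigma$.*

*Proof.* Let $\partial$ be the derivative along $u_j$. Expand a polynomial $F$ in Hermite polynomials of $u_j\cdot x$. Its part of degree at least $2$ has norm at most $\|\partial^2F\|_2$. Neither $\sigma'$ nor $\sigma'^2-\kappa$ has a component of degree below $2$. Hence
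$$|\mathbb E\,\sigma'(u_j\cdot x)F|+|\mathbb E(\sigma'(u_j\cdot x)^2-\kappa)F|\lesssim\|\partial^2F\|_2.\tag{11}$$
For $s=1,2$, the variables $\sigma^{(s)}(x_q)$ are centered and independent, so
$$\|\partial^s\rho\|_2\lesssim\|u_j\|_\infty^s+r_j+m\omega^s=O_*(d^{-s/4}).$$
The same final bound holds for $x_q$ and for $\sigma'(u_l\cdot x)$. If $F$ is a product of boundedly many such factors, then (11) is $O_*(d^{-1/2})$ by Hölder's inequality and hypercontractivity.

The quadratic forms in $x$ that occur in $\|g_j\|^2$ and $\langle Qg_j,Qg_l\rangle$ are within $O(\sqrt d)$ of their means in $L^2$. Together with (11), this proves the first two claims.

For a free pair, $g_{jq}=\rho\,\sigma'(u_j\cdot x)x_q+O_*(\omega)$ in $L^2$. If $j'\ne j$, then (11) bounds the covariance. If $j'=j$, it gives $\kappa\,\mathbb E\rho^2x_qx_{q'}+O_*(\omega)$. Flipping the sign of $x_q$ fixes $f_*$ and changes $f$ by $O_*(\omega)$ in $L^2$. So this expression is $O_*(\omega)$ when $q\ne q'$.

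Finally, $\mathbb E\rho^2x_q^2\lesssim\Gamma$ by hypercontractivity. For a small constant $c$,
$$\mathbb E\rho^2x_q^2\ge c^2\big(\Gamma-\|\rho\|_4^2\,\mathbb P(|x_q|\le c)^{1/2}\big)\gtrsim\Gamma.\qquad∎$$

**Lemma B.4 (Free pairs).** *While $(j,q)$ is free, $z=z_{jq}$ satisfies*
$$z^+=z+\kappa_0a_qh_tz^{k-1}-\tfrac12b_tz+\xi_t+\mathrm{err}_t .\tag{12}$$
*The $\xi_t$ are martingale differences with $\mathbb E\xi_t^2\asymp b_t$. For distinct free pairs their covariance is at most $d^{-1/3}b_t$ in absolute value. Also $\sum_t|\mathrm{err}_t|\le d^{-1/3}$, $|z^+-z|\le1/d$, and*
$$\Big|\sum_{s\le i<t}(\xi_i+\mathrm{err}_i)\Big|\le C_1\sqrt{\lambda\,b(s,t)}+2d^{-1/3}.\tag{13}$$

*Proof.* In (6), take
$$\xi_t=\sqrt d\,\eta(g_{jq}-\mathbb Eg_{jq})-\tfrac12\eta^2z\big(\|g_j\|^2-\mathbb E\|g_j\|^2\big).$$
The second term has $L^2$ norm $O_*(\sqrt d\,\eta\,\omega)$, and $\mathbb Eg_{jq}=O_*(\omega)$. Lemma B.3 therefore gives the variances and covariances.

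Since $K'(s)=\kappa_0s^{k-1}+O(|s|^{k+1})$, we have $\mathrm{err}_t=O_*(\eta^2\ell\sqrt d+\eta d\,\omega^{k+1})$. These errors sum to $O_*(\ell^{k+1}d^{-1/2})$. The step bound follows from $\eta\le Nd^{-2}$, and (13) follows from (5). ∎

## C Online SGD Dynamics

This appendix proves the following result.

**Proposition C.1.** *For any admissible schedule, with probability $1-o(1)$, the event $\mathcal G$ holds and Hypothesis B.1 holds at all times $t\le n_0$. On this event,*
$$D_t/2\le\mathcal L(t)\le6,\qquad\text{and}\qquad\mathcal L(t)\le6D_s\ \text{ whenever }h(s,t)\ge1/\ell .$$

We repeatedly use the next lemma, which is proved in Section C.4.

**Lemma C.2 (Damping).** *Let $X_{i+1}=(1-\chi_i)X_i+\zeta_i$ with $\chi_i\in[0,1]$ for $s\le i<t$. Put $S_i=\sum_{i\le l<t}\zeta_l$.*

*(a) $|X_t|\le|X_s|+\max_i|S_i|$.*

*(b) If $\chi_i\ge\varrho\eta_i$ and $|S_i|\le\delta(1+\tau(i,t))$ for all $i$, then $|X_t|\le e^{-\varrho\tau(s,t)}|X_s|+\delta(2+1/\varrho)$.*

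Call a feature *weak* if $a_q\le N^{-2k-1}$, and *strong* otherwise. There are $O_*(1)$ strong features. We claim that
$$|z_{jq}|\le2N^2\qquad\text{for all $j$ and all weak $q$.}\tag{14}$$
Multiply (6) by $\sqrt d$. The initial value and the interval sums of $\sqrt d\,Z$ are $O(\sqrt{\lambda N^3})$. While (14) holds, the terms $\sqrt d\,\eta F_{jq}$ sum to $O(a_qN^{2k})=o(1)$. Lemma C.2(a) now gives (14). In particular, only strong features are ever matched.

### C.1 Convergence Guarantees

In Sections C.1 and C.2, durations are measured by $\tau$.

**Lemma C.3 (Direction and norm).** *A matched neuron stays light for a duration $O_*(\omega^{2-k})$. Within a further $O_*(d^{(k-2)/4})$, $U_j$ reaches $1/3$. From then on we call $j$ aligned, and $\chi_j\ge N^{-C}\eta$. Once $j$ is settled,*
$$U_j=1-O_*(1/d),\qquad r_j=a_{\pi(j)}+O_*(1/d).$$
*Moreover, Hypothesis B.1(b) holds at time $T$.*

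*Proof.* **Direction.** For $\omega/4\le U_j\le2/3$ we have $U_j^{k-2}\ge(\ell/4)^{k-2}d^{1-k/2}$. So the drift in (7) is at least $N^{-C}\eta U_j^{k-1}$. The sums of $Z$ are $o(\omega)$. Starting from any level $U\in[\omega/2,1/3]$, the overlap therefore stays above $U/2$ and doubles within a duration $O_*(U^{2-k})$. Summing over doublings gives the two stated durations.

While $U_j\ge1/4$, equation (7) puts $X=1-U_j$ in the setting of Lemma C.2(b), with $\varrho=N^{-C}$ and $\delta=O_*(1/d)$. Thus $U_j$ stays above $1/4$, and $X=O_*(1/d)$ after a further duration $O_*(1)$.

**Upper bound on the norm.** The error terms in (8) have interval sums that are both $O_*(1)$ and $O_*(d^{-1}(1+\tau))$. Let $B=\omega^2/2$ while $j$ is light, in which case $A_j\le1/d$. Let $B=\frac32a_{\pi(j)}$ afterwards. During an excursion of $r_j$ above $B$, the drift in (8) is at most $-\eta\omega^2$. This dominates the errors, so $r_j\le(1+o(1))B$. Hypothesis B.1(b) follows.

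**Convergence of the norm.** During an excursion of $r_j$ below $d^{-k}$, the drift sums to at least $-4d^{-k}\tau(0,n_0)=-o(1)$. Since $\sigma_0\ge e^{-N}$, the quantity $X=\log(r_j/a_{\pi(j)})$ is always $O_*(1)$. Once the direction has converged, (8) reads
$$X^+=\Big(1-4\eta a_{\pi(j)}\frac{e^X-1}{X}\Big)X+O_*(\eta/d)+Z .$$
We have $(e^X-1)/X\ge1/(1+|X|)$. By Lemma C.2(b), $X=O_*(1/d)$ after a further duration $O_*(1)$. The durations since $j$ ceased to be light add up to less than $\tau_0$. ∎

### C.2 Maintaining the Induction Hypothesis

Let $Q$ project onto the weak coordinates, and put $H_{jl}=\langle Qu_j,Qu_l\rangle$. For $j\neq l$,
$$u_j\cdot u_l=H_{jl}+u_{j\pi(j)}u_{l\pi(j)}+u_{j\pi(l)}u_{l\pi(l)}+O_*(\omega^2),\tag{15}$$
where terms belonging to unmatched neurons are omitted. In particular, $H_{jl}=O(\omega)$ before $T$.

**Lemma C.4 (Student–student overlaps).** *For $j\ne l$ we have $H_{jl}=O_*(d^{-1/2})$ up to time $T$. If $j$ or $l$ is settled, then $H_{jl}=O_*(1/d)$.*

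*Proof.* We first show that
$$H_{jl}^+=(1-\chi_j-\chi_l)H_{jl}+\eta^2\,\mathbb E\langle Qg_j,Qg_l\rangle+Z .$$
By (9) and symmetry, it is enough to check that $\eta\langle\mathbb Eg_j,Qu_l\rangle=-\eta\Lambda_jH_{jl}+Z$. Consider the terms of (10).

- The teacher term contributes $O_*(\eta\sqrt d\,d^{-k/2})$, by (14).
- The neurons $i\ne l$ contribute $O_*(\eta\omega^k)$.
- The error next to $\Lambda_j$ contributes $O_*(\eta\sqrt d\,\omega^{k+1})$.
- The neuron $i=l$ contributes $O(\eta\,\omega^{k-1}r_l\|Qu_l\|^2)$. This is $O(\eta\omega^{k+1})$ unless $l$ is bursting. During the burst it is $O(\eta/d)$, with total $O(\tau_0\omega^{k-1})=o(d^{-1/2})$.

Each of these is of type $Z$.

By Lemma B.3, the term $\eta^2\mathbb E\langle Qg_j,Qg_l\rangle$ is $O_*(\eta^2\sqrt d)$ if either neuron is light. It is always $O_*(\eta d^{1-k/2})$. Until one of the two is aligned, the steps in which neither is light last $O_*(d^{(k-2)/4})$. So up to that time this term sums to $O_*(d^{-1/2})$, and Lemma C.2(a) applies. Afterwards Lemma C.2(b) applies with $\varrho=N^{-C}$ and $\delta=O_*(1/d)$. ∎

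**Lemma C.5 (Irrelevant coordinates).** *If $(j,q)$ is no longer free and $q\ne\pi(j)$, then $|z_{jq}|\le2\sqrt\ell$ up to time $T$. Hypothesis B.1(a) holds at time $T$.*

*Proof.* The pair ceased to be free when another pair was matched. There was no tie, so $|z_{jq}|<\sqrt\ell$ at that time. Let $l$ be the neuron matched to $q$, if any. We always have $|F_{jq}|\lesssim\omega^{k-1}$. Before $j$ is settled, each step is of one of three kinds.

1. *$j$ or $l$ is bursting.* These steps contribute $O(\tau_0\omega^{k-1})=o(d^{-1/2})$ to $\sum\eta|F_{jq}|$.
2. *$j$ is light and $l$ is settled.* By (15) and Lemmas C.3 and C.4, $u_j\cdot u_l=u_{jq}\operatorname{sgn}(u_{lq})+O_*(\omega d^{-1/4})$. Also $r_l|u_{lq}|=a_q+O_*(1/d)$. Since $K'$ is odd, the two terms of $F_{jq}$ cancel up to $O_*(\omega^{k-1}d^{-1/4})$. The total contribution is $O_*(\ell^{k-1}d^{-3/4})=o(d^{-1/2})$.
3. *$j$ is light, and $l$ is light or absent.* One of the two is matched and light, so these steps last $O_*(\omega^{2-k})$. Here $|F_{jq}|\lesssim|u_{jq}|^{k-1}+\omega^{k+1}$. While $|z_{jq}|\le2\sqrt\ell$, the contribution is $O_*(\ell^{(3-k)/2}d^{-1/2})=o(d^{-1/2})$.

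Lemma C.2(a) gives $|z_{jq}|\le\sqrt\ell+O_*(1)$ until $j$ is settled. After that, Lemma C.2(b) shows that $|u_{jq}|$ increases by at most $O_*(1/d)$.

Pairs that are free during step $T-1$ have $|z(T)|\le\ell/2+1$. Finally, (15) gives $|u_j\cdot u_l|\le O_*(d^{-1/2})+4\sqrt{\ell/d}\le\omega$ at time $T$. ∎

### C.3 Absence of Ties

By (14), only strong features can take part in a tie. For a free pair with $q$ strong, put
$$w=c_q|z_{jq}|,\qquad c_q=(\kappa_0a_q)^{1/(k-2)},\qquad Y(w)=\frac{w^{2-k}}{k-2},\qquad R=\ell^{1/10}.$$
While $w\ge1$, equation (12) becomes
$$w^+=w+h_tw^{k-1}-\tfrac12b_tw+c_q\operatorname{sgn}(z)(\xi_t+\mathrm{err}_t).\tag{16}$$
The next lemma shows that $Y(w)$ is the time left before escape, measured by $h$.

**Lemma C.6 (Escape time).** *If $w(s)\ge R/2$ and the pair is free during steps $s,\dots,t-1$, then*
$$Y(w(t))=Y(w(s))-h(s,t)+O_*\big(w(s)^{2-3k/2}\big).$$

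*Proof.* Let $W=w(s)$, so $W\lesssim\ell$. Run until $w$ leaves $[W/2,2W]$ or $h(s,t)\ge2Y(W)$. On this interval $b(s,t)=O_*(W^{2-k})$. By (13), the last two terms of (16) have partial sums
$$O_*\big(W^{3-k}+W^{1-k/2}+d^{-1/3}\big)=O_*(W^{1-k/2}).$$
Subtract these partial sums from $w$, and call the result $\tilde w$. Then $\tilde w^+=\tilde w+h_t\tilde w^{k-1}(1+O_*(W^{-k/2}))$. Since $h_t\le Nd^{-3}$, it follows that $Y(\tilde w^+)=Y(\tilde w)-h_t(1+O_*(W^{-k/2}))$.

Summing proves the claim on this interval. It also shows that the interval can end only by $w$ exceeding $2W$. We restart there, and the errors form a geometric series. ∎

**Lemma C.7 (Small ball).** *Let $(M_t)_{s\le t\le s'}$ be a martingale and $S$ a stopping time. Let $\varsigma_t\ge0$ be deterministic, and let $\underline\Gamma_t\ge\Gamma_{\min}>0$ be adapted and non-increasing. Suppose that for $t<S$ the increment of $M$ has conditional variance in $[\underline\Gamma_t\varsigma_t,\,C_2\underline\Gamma_t\varsigma_t]$ and conditional third absolute moment $O((\underline\Gamma_t\varsigma_t)^{3/2})$. Then, for $\delta^2\ge\max_t\varsigma_t$,*
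$$\mathbb P\Big(S\ge s',\ |M_{s'}|\le\delta\sqrt{\Gamma_{\min}}\Big)\lesssim\Big(\frac{\delta^2}{\sum_{s\le t<s'}\varsigma_t}\Big)^{1/(2C_2)}+\frac{\max_t\sqrt{\varsigma_t}}{\delta}.$$

The proof is in Section C.4.

**Lemma C.8 (No ties).** *The probability that $\mathcal G$ holds and there is a tie at time $T$ is $o(1)$.*

*Proof.* Fix two distinct pairs with strong features. Denote their variables by $w_1,w_2$ and their constants by $c_1,c_2$. Let $s$ be the first time at which both $w_i\ge R$, and condition on the past up to $s$.

Define $\bar w_t$ by $Y(\bar w_t)=Y(R)-h(s,t)$. Let $s'$ be the first time at which $\bar w_t\ge R^{7/5}$. Because the schedule is deterministic, so are $\bar w$ and $s'$ under this conditioning.

**Step 1: consequences of a tie.** Suppose the two pairs tie at $T$. Then $w_i(T)\ge R^4$ and $\min_iw_i(s)=R+O(1/d)$. Lemma C.6 on $[s,T]$ shows that $h(s,T)$, $Y(w_1(s))$ and $Y(w_2(s))$ all equal $Y(R)+O_*(R^{2-3k/2})$.

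This error is $O_*(R^{-6/5})\,Y(R^{7/5})$. Hence $s'<T$, and by Lemma C.6,
$$|w_i(t)/\bar w_t-1|\le1/R\qquad(s\le t\le s').\tag{17}$$
Lemma C.6 on $[s',T]$ gives $|Y(w_1(s'))-Y(w_2(s'))|=O_*(\bar w_{s'}^{\,2-3k/2})$. So the gap $G=w_1-w_2$ satisfies
$$G_{s'}=O_*\big(\bar w_{s'}^{\,1-k/2}\big).\tag{18}$$

**Step 2: the noise level is almost monotone.** Each neuron is $2$-homogeneous and the $r_j$ are bounded, so $\mathcal L$ has gradient and Hessian $O_*(1)$ in the parameters. The first-order change of $\mathcal L$ in one step has non-positive mean. Thus $\Gamma^+\le\Gamma+Z+O_*(d\eta^2)$.

Over any subinterval of $[s,s'\wedge T]$, these terms sum to $O_*(R^{2-k})=o(1/N)$. With $\underline\Gamma_t=\min_{s\le i\le t}\Gamma_i$, we obtain
$$\underline\Gamma_t\le\Gamma_t\le2\underline\Gamma_t .\tag{19}$$

**Step 3: a martingale.** Let $S$ be the first time at which $T$ is reached, one of the pairs ceases to be free, or (17) or (19) fails. Before $S$, subtracting the two copies of (16) gives
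$$G^+=(1+\mu_t)G+\zeta_t+\mathrm{err}'_t,\qquad\mu_t=h_t\sum_{i=0}^{k-2}w_1^iw_2^{k-2-i}-\frac{b_t}2 .$$
Here $\zeta_t$ is a martingale difference with variance $\asymp(c_1^2+c_2^2)b_t$, and $\sum|\mathrm{err}_t'|=O(d^{-1/3})$.

By (17), $\mu_t=(k-1)h_t\bar w_t^{k-2}(1+O(1/R))$. Also $\log(\bar w_{t+1}/\bar w_t)=h_t\bar w_t^{k-2}(1+O(1/R))$. Therefore
$$\Pi_t:=\prod_{s\le i<t}(1+\mu_i)\asymp(\bar w_t/R)^{k-1}.$$
Since $\Pi_{t+1}$ is known at time $t$, the process $M_t=G_s+\sum_{s\le i<t\wedge S}\zeta_i/\Pi_{i+1}$ is a martingale. It satisfies $G_t/\Pi_t=M_t+O(d^{-1/3})$ for $t\le S$. By (18), a tie implies $S>s'$ and
$$M_{s'}=O_*\big(R^{\frac75(1-\frac k2)-\frac25(k-1)}\big)=O_*\big(R^{2-k-3/5}\big).$$

**Step 4: the variance is large.** The increments of $M$ satisfy the conditions of Lemma C.7 with $\Gamma_{\min}\asymp1/N$ and
$$\varsigma_t\asymp(c_1^2+c_2^2)\,d^{k-1}h_t^2\,(R/\bar w_t)^{2k-2}.$$
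Here we freeze $\underline\Gamma$ just before $S$, the third moments are bounded by hypercontractivity, and $C_2$ depends only on $\sigma$.

The steps with $\bar w_t\le2R$ have $\sum h_t\asymp R^{2-k}$, and there are at most $Nd^{k-1}$ of them. By Cauchy–Schwarz, $\sum\varsigma_t\ge N^{-C}R^{2(2-k)}$.

Apply Lemma C.7 with $\delta=R^{2-k-1/2}$. The two pairs tie with probability at most $O_*(R^{-1/(2C_2)}+d^{-3/2}R^k)$. There are $O_*(1)$ choices of the two pairs, so the lemma follows for $\epsilon$ small enough in terms of $\sigma$. ∎

*Proof of Proposition C.1.* By Lemmas C.3, C.5 and C.8, Hypothesis B.1 holds at time $T$ with probability $1-o(1)$. In that case $T=n_0$.

Measured by $h$, the time from matching to settling is $O_*(\ell^{2-k})+\tau_0d^{1-k/2}<1/\ell$. So the neurons matched by time $s$ contribute $O_*(1/d)$ to (4) at time $t$. The remaining terms contribute at most $5D_s+O_*(1/d)$. ∎

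### C.4 Deferred Proofs

*Proof of Lemma C.2.* Let $P_i=\prod_{i\le l<t}(1-\chi_l)$, which increases to $P_t=1$. Summation by parts gives $X_t=P_sX_s+\mathbb E_IS_I$. Here $I\in\{s,\dots,t-1\}$ is an auxiliary random index with $\mathbb P(I\le i)=P_{i+1}$. This proves (a).

In (b) we have $P_i\le e^{-\varrho\tau(i,t)}$. Hence $\mathbb P(\tau(I+1,t)\ge y)\le e^{-\varrho y}$, and $\mathbb E_I\tau(I,t)\le1+1/\varrho$. ∎

*Proof of Lemma C.7.* Put $\gamma=1/(2C_2)$, $V_t=\delta^2+\sum_{t\le i<s'}\varsigma_i$ and
$$\Phi(M,V,\Gamma)=V^{-\gamma}\exp\Big(-\frac{M^2}{2C_2\Gamma V}\Big).$$
For any variance $v\in[\Gamma\varsigma,C_2\Gamma\varsigma]$,
$$\frac{-\varsigma\,\partial_V\Phi+\frac v2\partial_M^2\Phi}{\Phi}=\Big(\gamma\varsigma-\frac{v}{2C_2\Gamma}\Big)\frac1V+\Big(\frac{v}{C_2\Gamma}-\varsigma\Big)\frac{M^2}{2C_2\Gamma V^2}\le0 .$$
Also, $\Phi$ is non-decreasing in $\Gamma$ and $V_{t+1}\ge V_t/2$. By Taylor's formula, the expected increment of $\Phi(M_t,V_t,\underline\Gamma_t)$ before $S$ is at most $O(V_t^{-\gamma}(\varsigma_t/V_t)^{3/2})$.

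These errors sum to $O(\delta^{-2\gamma-1}\max\sqrt{\varsigma_t})$. The initial value of $\Phi$ is at most $V_s^{-\gamma}$. On the event in question, its final value is $\gtrsim\delta^{-2\gamma}$. Markov's inequality finishes the proof. ∎

## D Scaling Law Derivations

We work on the event of Proposition C.1. For an interval $I$ of steps, $h(I)$ and $b(I)$ denote the sums over $I$.

### D.1 Lower Bounds

**Lemma D.1 (Crossing inequality).** *If feature $q$ is matched at time $t$, then some interval $I\subset[0,t)$ satisfies*
$$2+b(I)\le C_3\,a_q\,\lambda^{k/2-1}\,h(I).\tag{20}$$

*Proof.* Take $B=C\sqrt\lambda$ with $C\ge4C_1$, large enough that all $|z(0)|\le B$. Consider the pair that gets matched. Let $I$ end when $|z|$ first reaches $2B$, and start at the last earlier time with $|z|\le B$.

On $I$, the sign of $z$ is constant and $B-1\le|z|\le2B$. By (12) and (13),
$$B\le\kappa_0a_q(2B)^{k-1}h(I)-\tfrac{B-1}2\,b(I)+C_1\sqrt{\lambda b(I)}+1 .$$
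Now use $C_1\sqrt{\lambda b(I)}\le B(1+b(I))/8$ and divide by $B/4$. ∎

*Proof of Theorem 2.3(a).* Square (20) and apply Cauchy–Schwarz:
$$8\,b(I)\le C_3^2a_q^2\lambda^{k-2}\,t\sum_{i\in I}h_i^2\le\frac{C_3^2\,a_q^2\,\bar t}{\kappa\min_{i\in I}\Gamma_i}\,b(I).$$
By (20), $h(I)>0$ and so $b(I)>0$. Therefore $\bar t\gtrsim\min_I\Gamma_i/a_q^2$.

Fix an integer $p\le m$, and let $q$ be the first feature of index at least $p$ to be matched. Until then $\Gamma_i\gtrsim\nu^2+p^{1-2\beta}$, because $P\ge2p$. So there is a constant $c_0>0$ such that
$$\text{no feature }q\ge p\text{ is matched while }\bar t<c_0\Psi(p).\tag{21}$$
At such times $\mathcal L\ge D/2\gtrsim p^{1-2\beta}$. At all times $\mathcal L\gtrsim m^{1-2\beta}$. Take the least integer $p\ge1$ with $c_0\Psi(p)>\bar n$, use the first bound if $p\le m$ and the second otherwise, and compare with (2). ∎

*Proof of Theorem 2.3(c).* Let $\bar\eta=(2C_3/\kappa)\lambda^{k/2-1}d^{-k/2}$. A step with $\eta_i>\bar\eta$ and $\Gamma_i\ge1/2$ has $b_i\ge C_3\lambda^{k/2-1}h_i$.

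The steps with $\eta_i>\bar\eta$ form an initial segment. Before the first match we have $\Gamma_i\ge1/2$, so (20) shows that no match occurs in this segment. Hence $\Gamma_i\ge1/2$ throughout the segment, and deleting its steps from any $I$ preserves (20).

A feature matched by time $n$ therefore satisfies
$$2\le C_3a_q\lambda^{k/2-1}\,n\bar\eta\,d^{1-k/2}\asymp a_q\bar n .$$
So only features $q\lesssim\bar n^{1/\beta}$ are matched. The claim follows from $\mathcal L\ge D/2$ and $\mathcal L\gtrsim m^{1-2\beta}$. ∎

### D.2 The Optimal Schedule

**Lemma D.2 (Confinement is unlikely).** *Fix constants $0<b_-<b_+$. There is $C_4=C_4(\sigma,b_\pm)\ge1$ with the following property. Let $I$ be a deterministic interval, and let $z_0\ge1$ satisfy $C_4z_0^2\le\lambda/10$. Let $\mathcal S$ be a fixed set of at most $m^2$ pairs. Consider the event that $b(I)\in[b_-,b_+]$ and that every pair in $\mathcal S$ is free with $|z|\le z_0$ throughout $I$, endpoints included. Its intersection with the event of Proposition C.1 has probability at most*
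$$\exp\big(-|\mathcal S|\,e^{-C_4z_0^2}\big).$$

*Proof.* Let $s$ be the start of $I$. Choose $c>0$ such that $\mathbb E\xi_t^2\ge4cb_t$. Set $\mu=Az_0$ for a large constant $A\ge1/c$, and take $C_4\ge A$, so that $e^{\mu z_0}\le d^{1/10}$. For each pair put
$$\psi_t=\cosh(\mu z(t))\,e^{-c\mu^2b(s,t)} .$$
Initially $\psi\ge1$. On the event in question, the final value is at most $\exp(Az_0^2-cA^2z_0^2b_-)\le1/4$.

Expand $\psi_{t+1}$ to second order using (12). The signal term has the sign of $z$, so its contribution is non-negative. With $\varpi_t=\mu\sinh(\mu z(t))e^{-c\mu^2b(s,t)}$, we get
$$\psi_{t+1}-\psi_t\ge\varpi_t\xi_t+\psi_t\Big(\tfrac12\mu^2\mathbb E\xi_t^2-\tfrac12\mu z_0b_t-c\mu^2b_t\Big)+\tfrac12\mu^2\psi_t(\xi_t^2-\mathbb E\xi_t^2)-\mathrm{rem}_t .$$
The middle bracket is non-negative. The third term sums to $o(1)$, by (5) and $b_t=O_*(d^{-3})$. The remainders sum to $O_*(e^{\mu z_0}d^{-1/3})=o(1)$. This uses $\sum|\mathrm{err}_t|\le d^{-1/3}$, $|z^+-z|\le1/d$ and $\sum(h_t+b_t+\xi_t^2)=O_*(1)$.

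Hence $\sum_t\varpi_t\xi_t\le-1/2$ for every pair in $\mathcal S$. Add these martingales over $\mathcal S$, stopping at $T$ or when one of the conditions fails. The weights are at most $W=\mu e^{\mu z_0}$. By Lemma B.4, the predictable variation is
$$O\big(W^2(|\mathcal S|+|\mathcal S|^2d^{-1/3})\big)=O(W^2|\mathcal S|).$$
Truncate and recenter each $\xi_t$ as in Section B.2. On $\mathcal G$ this changes the sum by $o(1)$, and it makes the increments at most $1$. Freedman's inequality bounds the probability by $\exp(-c'|\mathcal S|/W^2)$. Enlarging $C_4$ gives the claim. ∎

*Proof of Theorem 2.3(b).* The schedule is admissible, since $p_t^\beta/\Psi(p_t)\le m^\beta\le\sqrt N$.

Let $c_*>0$ be a small constant, chosen after $\theta$. For $p=1,2,4,\dots$ with $p\le c_*m$, *epoch $p$* consists of the steps with $\Psi(p)\le\theta^2\bar t<\Psi(2p)$. All these epochs end before $n_0$. Fix $C_*\ge1$ such that $\sum_{q>p}a_q^2\le\frac12C_*p^{1-2\beta}$ for all $p$. We prove by induction that
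$$D\le C_*\,p^{1-2\beta}\quad\text{at the start of epoch }p.\tag{22}$$
This holds for $p=1$. Suppose it holds for $p$, but $D>C_*(2p)^{1-2\beta}$ at the end of epoch $p$. We show that this has negligible probability.

**Step 1: the noise level.** Split the epoch into three equal parts $I_1,I_2,I_3$. We have $h(I_1)\asymp\theta^{-1}p^\beta\lambda^{1-k/2}\ge1/\ell$. So Proposition C.1 gives $\Gamma_t\asymp\nu^2+p^{1-2\beta}=p^{-2\beta}\Psi(p)$ on $I_2\cup I_3$. By (3), on these two intervals
$$b(I_2)\asymp b(I_3)\asymp1,\qquad h_t\asymp\theta^{-1}p^\beta\lambda^{1-k/2}\,b_t.\tag{23}$$
The constants in (23) do not depend on $\theta$. They determine $b_\pm$, and hence $C_4$, in Lemma D.2.

**Step 2: surviving pairs are confined.** Suppose $1\le z_0\le\sqrt\lambda$ and
$$a_q\,p^\beta z_0^k\ge C_5\,\theta\,\lambda^{k/2},\tag{24}$$
where $C_5$ is large and independent of $\theta$. We claim that if neither $j$ nor $q$ is matched by the end of the epoch, then $|z_{jq}|\le z_0$ throughout $I_2$.

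Suppose instead that $z(s)=X\ge z_0$ at such a time; the negative case is symmetric. By (23) and (24), the signal term in (12) is $\gtrsim C_5\lambda z_0^{-k}z^{k-1}b_t$. While $z\ge X/2$, it dominates $b_tz/2$. The net drift is then at least $X\Theta b_t$, where
$$\Theta=C'(X/z_0)^2\,\lambda/z_0^2$$
and $C'\to\infty$ as $C_5\to\infty$. The noise satisfies
$$C_1\sqrt{\lambda b}\le X/4+C_1^2\lambda b/X\le X/4+X\Theta b/2 .$$
By (13), $z(t)\ge\frac23X+\frac12X\Theta\,b(s,t)$. So $z$ stays above $X/2$, and it doubles by the time $b(s,t)$ reaches $3(z_0/X)^2/C'$.

Summing over doublings, $z$ reaches $\ell/2$ before $b$ has advanced by $5/C'<b(I_3)$. The pair is then matched within the epoch, a contradiction.

**Step 3: few features survive.** By (21), at most $p'=O(\theta^{-2}p)$ neurons are matched by the end of the epoch. The ratio $p'/m$ is as small as we wish if $c_*$ is small. Let $J$ be the set of neurons still unmatched at that time. We apply Lemma D.2 twice with $I=I_2$.

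*Large features.* Take $z_0=1$ and $\theta\le1/C_5$. Then (24) holds whenever $a_q\ge\lambda^{k/2}p^{-\beta}$. For a fixed such $q\le 2p$ and a fixed $J$, all of $J\times\{q\}$ survives with probability at most $\exp(-e^{-C_4}m/2)$. For small $c_*$, the number of possible $J$ is at most
$$(em/p')^{p'}\le\exp(e^{-C_4}m/4).$$
So all these features are matched, except with probability $e^{-\Omega(m)}$.

*The remaining features.* Let $\iota=\epsilon'/3$, and choose $z_0$ with $C_4z_0^2=\iota\lambda$. For small $\theta$, (24) holds for every $q\le2p$. Put $s_0=\lceil pd^{2\iota}/m\rceil$. Take a union bound over $J$ and over sets of $s_0$ features. The probability that $s_0$ of the first $2p$ features survive is at most
$$\exp\big((p'+s_0)\lambda-\tfrac12s_0\,m\,d^{-\iota}\big)\le\exp(-d^{\iota}/4).$$
Here we used $s_0md^{-\iota}\ge pd^\iota$ and $m\ge d^{3\iota}$.

Outside these two events, at most $s_0-1<pd^{2\iota}/m\le pd^{-\iota}$ of the first $2p$ features survive. Each of them has $a_q^2\le\lambda^kp^{-2\beta}$. At the end of the epoch, therefore,
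$$D\le\sum_{q>2p}a_q^2+\lambda^kd^{-\iota}p^{1-2\beta}\le C_*(2p)^{1-2\beta}.$$
This contradicts our assumption. There are at most $\lambda$ epochs, so (22) holds for all of them with probability $1-o(1)$.

By Proposition C.1, $\mathcal L(n)\le6C_*p^{1-2\beta}$ at all times after epoch $p$, and $\mathcal L(n)\le6$ always. Take the last completed epoch and compare with (2). ∎

### D.3 Proof of Corollary 2.4

By Theorem 2.3(a) and (2), a loss $O(p^{1-2\beta})$ with $p\to\infty$ requires $m\gtrsim p$ and $\bar n\gtrsim\Psi(p)$. Hence $\mathcal C\gtrsim p\Psi(p)=p^2+\nu^2p^{1+2\beta}$, that is, $p\lesssim m_\star$.

Since $m_\star\Psi(m_\star)\asymp\mathcal C$, taking $p\asymp m_\star$ forces $m\asymp m_\star$ and $\bar n\asymp\Psi(m_\star)$. Theorem 2.3(b) with $m=\lfloor m_\star\rfloor$ attains this loss. ∎
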